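# Convex Price Impact and Portfolio Choice to All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long-term investor with constant relative risk aversion trades one safe asset and one risky asset following geometric Brownian motion. Leverage and short sales are excluded, and the frictionless target lies strictly between zero and one. For every sufficiently small, symmetric, convex and superlinear cost of turnover, we expand the equivalent safe rate to all orders, and likewise the marginal cost of the optimal trades near the target. The remainder bounds are uniform over all such costs, and a suitable truncation leaves an exponentially small error. For power impact, this turns the limit formulas of Guasoni and Weber (2020) into complete expansions. An example shows that the series can diverge, at the largest factorial order that the bounds allow.

KEY WORDS: Price Impact, Convex Trading Costs, Gevrey Asymptotics, Stein Equation.

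MATHEMATICS SUBJECT CLASSIFICATION (2010): 91G10, 91G80, 34E05

JEL CLASSIFICATION: G11, G12

## 1. Introduction

The cost of rebalancing seldom follows a single power law. Investors pay a spread and price impact at the same time, the curvature of impact changes with the size of the order, and mandates may cap the speed of trading.

For impact $\lambda|u|^\alpha$ at turnover $u$, with $0<\alpha\le1$, Guasoni and Weber (2020, Theorem 5) prove that the loss in equivalent safe rate is asymptotic to a multiple of $\lambda^{2/(\alpha+3)}$, and that the rescaled optimal policy converges. Their theorem identifies the leading order, gives no rate of convergence, and relies on the homogeneity of the cost.

This paper keeps their market and preferences: one risky asset with constant drift and volatility $\sigma$, relative risk aversion $\gamma$, a frictionless target $\bar Y\in(0,1)$, and weights in $[0,1]$. The cost of turnover is any symmetric, convex, superlinear function $G$ that vanishes at zero and is finite near zero. The *shape equation*

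$$w'(z)=1-z^2+h(w(z)),\tag{1}$$

in which $h$ is a rescaled convex conjugate of $G$, determines a scale $\varepsilon$ for deviations from the target. It also gives a first approximation $\hat c=\gamma\sigma^2\varepsilon^2/2$ to the true loss $c$. The main finding is that, for small $\varepsilon$ and every $n\ge1$,

$$\Big|\frac c{\hat c}-\sum_{k<n}a_k\varepsilon^k\Big|\le(Cn\varepsilon)^n,\tag{2}$$

where the $a_k$ are obtained from $w$ by successive integrations. The constant $C$ and the threshold for $\varepsilon$ depend only on $\bar Y$ and $\gamma$, **not on the cost function**. A similar bound describes the optimal policy near the target.

Three consequences follow. First, $|c-\hat c|$ is at most of order $\hat c^{\,2}$, uniformly over all these costs, and the next term has an explicit formula. Spreads and impact may thus be combined in any proportion.

Second, truncating the series at a suitable order gives exponential accuracy. For power impact with any $\alpha>0$, the loss has a complete expansion in powers of $\lambda^{2/(\alpha+3)}$, and the truncation error is $O(\exp(-K\lambda^{-1/(\alpha+1)}))$ for some $K>0$.

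Third, the factor $n^n$ in (2) cannot be replaced by $n^{\vartheta n}$ with $\vartheta<1$. The series diverges at that order for a logarithmic investor with $\bar Y=1/2$ who faces a speed limit.

Section 2 reviews related work, and Section 3 sets up the model. Section 4 states the main theorem, Section 5 draws its implications, and Section 6 explains the method. The appendix contains the proofs.

## 2. Literature Review

The closest work concerns the same long-run problem with particular costs. Guasoni and Weber (2017) treat linear impact, for which they also give a second-order term of the policy (their Remark A.13). Guasoni and Weber (2020) treat power impact. Liu et al. (2017) add a spread to linear impact, and find the leading order when the impact coefficient is proportional to the $4/3$ power of the spread.

Leading-order results hold in more general markets. Moreau et al. (2017) consider linear impact, Cayé et al. (2020) power impact with general price dynamics, and Bayraktar et al. (2021) homogeneous costs with several assets. The present paper does not cover those markets. Its advance is in the class of costs, the order of approximation, and the uniformity of the error.

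For costs beyond powers, Gonon et al. (2021, Lemma 3.4) solve the differentiated form of (1) under smoothness and growth conditions. In their mean-variance model that equation is exact, so no approximation error arises. Rej et al. (2015) use matched asymptotics for a spread with small impact, and Miao and Zhang (2026) derive formal leading-order formulas for general costs of discrete trades.

Expansions of arbitrary order are known for pure proportional costs (Gerhold et al., 2013, 2014), where Choi (2014) proves analyticity in the consumption problem. Chandra and Papanicolaou (2019) compute two terms for quadratic costs. We know of no earlier expansion to all orders for nonlinear impact, nor of an error bound uniform in the cost function.

Several tools are borrowed. The verification argument follows Guasoni and Robertson (2012) and Guasoni and Weber (2020). Expanding the independent variable is the method of strained coordinates of Lighthill (1949). The linear equations that result are Stein equations, and the device of differentiating them to bound their solutions comes from that literature (Döbler, 2015; Döbler et al., 2017; see Saumard, 2019, for Stein kernels of log-concave laws). Truncation near the smallest term is classical in Gevrey asymptotics (Balser, 2000).

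## 3. Model and Preliminaries

### 3.1. Market and Preferences

The safe rate is zero, and the risky price satisfies $dS_t/S_t=\mu\,dt+\sigma\,dW_t$ with $\sigma>0$. Risk aversion is $\gamma>0$. Throughout,

$$\bar Y:=\frac{\mu}{\gamma\sigma^2}\in(0,1),\qquad b:=\bar Y(1-\bar Y),\qquad\kappa:=\frac{\gamma}{b^2}.$$

Turnover $u$ is the amount bought per unit of time, as a fraction of wealth. It costs the fraction $G(u)$ of wealth per unit of time. Wealth $X$ and the risky weight $Y$, with $Y_0\in(0,1)$, therefore satisfy

$$dX_t/X_t=Y_t(\mu\,dt+\sigma\,dW_t)-G(u_t)\,dt,\tag{3}$$

$$dY_t=\big(Y_t(1-Y_t)(\mu-\sigma^2Y_t)+u_t+Y_tG(u_t)\big)dt+\sigma Y_t(1-Y_t)\,dW_t.\tag{4}$$

**Definition 1.** A *cost function* is an even, convex, lower semicontinuous $G:\mathbb R\to[0,\infty]$ that is finite near zero, with $G(0)=0$ and $G(u)/u\to\infty$ as $u\to\infty$. A progressively measurable process $u$ is *admissible* if $\int_0^T(|u_t|+G(u_t))dt<\infty$ a.s. for all $T$, and (4) has a solution with values in $[0,1]$.

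Examples of costs are $\lambda_0|u|+\lambda|u|^{1+\alpha}$ with $\lambda_0\ge0$ and $\lambda,\alpha>0$, the cost $\lambda|u|\log(1+|u|)$, and any of these combined with a bound on $|u|$. A pure spread is excluded, since it is not superlinear. For power impact with $\alpha\le1$, solvency already forces $Y_t\in[0,1]$ (Guasoni and Weber, 2020, Remark 2). Here the constraint is imposed.

The investor maximizes

$$\mathrm{ESR}_\gamma(u)=\limsup_{T\to\infty}\frac1{(1-\gamma)T}\log E\big[X_T^{1-\gamma}\big],$$

read as $\limsup_{T\to\infty}T^{-1}E[\log X_T]$ if $\gamma=1$.

The conjugate $H(p)=\sup_u(pu-G(u))$ is finite, even, convex and unbounded, with $H\ge H(0)=0$. For a convex function, the prime denotes the average of the one-sided derivatives. Thus $G(H'(p))=pH'(p)-H(p)$.

The estimates improve when the elasticity of impact is bounded. Fix $\alpha\in(0,\infty]$ such that

$$G(tu)\le t^{1+\alpha}G(u)\quad\text{for all }t\ge1,\ u\in\mathbb R,\qquad\text{and set}\quad\nu:=1+\frac2{\alpha+1}.\tag{5}$$

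For $\alpha=\infty$ no condition is imposed, so $\nu=1$ is allowed for every cost function.

### 3.2. Verification Theorem

The state-dependent unknown is the marginal cost $p(y)$ that the investor is willing to pay at the weight $y$. Together with the loss $c$, it solves

$$\frac{\sigma^2}2y^2(1-y)^2p'=F(y,p,c):=\frac{\gamma\sigma^2}2\big(y-\bar Y+(1-\bar Y)yp\big)^2-(1+yp)H(p)-c(1+yp)^2.\tag{6}$$

For power impact, this is equation (11) of Guasoni and Weber (2020), written for $p=q/(1-yq)$.

Call $(c,p)$ a *regular solution* if $c\ge0$, the function $p\in C^1((0,1))$ solves (6), $|p|\le1/2$, and

$$(y-\bar Y)p(y)\le0\quad\text{whenever}\quad\tfrac{\gamma\sigma^2}2(y-\bar Y)^2>c.$$

For small $\lambda$, the solution of Guasoni and Weber (2020) is regular, by their Theorem 3, Remark 15 and Lemma 18.

**Theorem 2.** *Let $\bar d=\min(\bar Y,1-\bar Y)$ and $p_0=\min(1,\gamma)\bar d^{\,3}/8$. If $H(p_0)>3\gamma\sigma^2$, then there is a regular solution $(c,p)$ such that the policy $\hat u(y)=H'(p(y))$ is admissible and optimal, and*

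$$\mathrm{ESR}_\gamma(\hat u)=\frac{\mu^2}{2\gamma\sigma^2}-c.$$

## 4. Main Result

A general cost function has no scaling parameter. The shape equation provides one.

**Lemma 3.** *For each cost function there is exactly one $\varepsilon>0$ such that (1), with*

$$h(v):=\frac{2}{\gamma\sigma^2\varepsilon^2}H(\kappa\varepsilon^3v),$$

*has an odd, nondecreasing solution $w$ on $\mathbb R$ of polynomial growth. This solution is unique, and $w'>0$. For a constant $C$ depending only on $\bar Y$ and $\gamma$,*

$$\varepsilon\le C\inf_{u>0}\big\{\sigma^2/u+(G(u)/u)^{1/3}\big\}.\tag{7}$$

Thus $\varepsilon$ is small as soon as some high turnover has a low average impact. Define

$$\hat c=\frac{\gamma\sigma^2}2\varepsilon^2,\qquad V(z)=\int_0^zh'(w(s))\,ds,\qquad m=e^{-V},$$

and let $Z$ be a random variable with density proportional to $m$.

Set $y=\bar Y+\varepsilon x$, $p(y)=-\kappa\varepsilon^3r(x)$, $c=a\hat c$, and $A(y)=y^2(1-y)^2/b^2$. Equation (6) becomes

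$$A(y)\,r'=a(1-\kappa\varepsilon^3yr)^2+(1-\kappa\varepsilon^3yr)\,h(r)-\big(x-\kappa(1-\bar Y)\varepsilon^2yr\big)^2.\tag{8}$$

We seek $r$ in the form $r(\phi(z))=w(z)$, so that $h(r)=w'+z^2-1$ by (1). Replacing the explicit occurrences of $\varepsilon$ by an indeterminate $\delta$, while keeping $w$ fixed, gives

$$\mathcal E:=A(y)\frac{w'}{\phi'}-aN^2-N(w'+z^2-1)+(\phi-\Theta)^2=0,\tag{9}$$

where $y=\bar Y+\delta\phi$, $N=1-\kappa\delta^3yw$ and $\Theta=\kappa(1-\bar Y)\delta^2yw$.

Insert the formal series $\phi=z+\sum_{k\ge1}\psi_k(z)\delta^k$ and $a=1+\sum_{k\ge1}a_k\delta^k$. The coefficient of $\delta^k$ yields

$$L\psi_k+a_k=f_k,\qquad L\psi:=w'\psi'-2z\psi,$$

where $f_k$ involves only $w$ and terms of lower order (see (17)). The only solution of polynomial growth is

$$a_k=E[f_k(Z)],\qquad\psi_k(z)=-\frac1{m(z)w'(z)}\int_z^\infty(f_k(s)-a_k)\,m(s)\,ds.\tag{10}$$

These coefficients depend only on $w$, $\bar Y$ and $\gamma$. Put $a_0=1$ and $\phi_n(z)=z+\sum_{1\le k<n}\psi_k(z)\varepsilon^k$.

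**Theorem 4.** *There is a constant $C$, depending only on $\bar Y\in(0,1)$ and $\gamma>0$, with the following property. Let $G$ be any cost function with $\varepsilon\le1/(4C)$, and let $\nu$ be as in (5). Then Theorem 2 applies, and every regular solution $(c,p)$ satisfies the following.*

*(i) For every $n\ge1$,*

$$\Big|\frac c{\hat c}-\sum_{k<n}a_k\varepsilon^k\Big|\le\big(Cn^{1/\nu}\varepsilon\big)^n.$$

*The coefficients satisfy $|a_k|\le(Ck^{1/\nu})^k$ for $k\geq1$, and vanish for odd $k$.*

*(ii) For every $n\ge1$ and $z\in\mathbb R$ with $C\varepsilon(n^{1/\nu}+|z|)\le1$,*

$$\Big|\frac{p(\bar Y+\varepsilon\phi_n(z))}{\kappa\varepsilon^3}+w(z)\Big|\le(1+|z|)^2\big(C\varepsilon(n^{1/\nu}+|z|)\big)^n.$$

*(iii) For $n=\lfloor(4C\varepsilon)^{-\nu}\rfloor$ and $|z|\le1/(4C\varepsilon)$, the errors in (i) and (ii) are at most $2^{-n}$ and $(1+|z|)^22^{-n}$, respectively.*

No smoothness of $G$ is assumed. The range of $z$ in (iii) corresponds to an interval of weights that does not shrink as $\varepsilon$ decreases.

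## 5. Implications

In Sections 5.1 and 5.2, the constants in $O(\cdot)$ depend only on $\bar Y$ and $\gamma$. Define

$$\eta=\frac{1-2\bar Y}{b},\qquad\chi(z)=-\frac1{m(z)w'(z)}\int_z^\infty s\,w'(s)m(s)\,ds.$$

### 5.1. Trading Strategies

By Theorem 4, the exact marginal cost near the target is the leading-order one evaluated at a displaced weight, up to an exponentially small error. The first displacement is explicit.

**Proposition 5.** *Under the assumptions of Theorem 4, $\psi_1=2\eta\chi$, and $p$ changes sign at a single weight*

$$y^*=\bar Y-\eta\,\frac{E|Z|^3}{E|Z|}\,\varepsilon^2+O(\varepsilon^4).$$

At this order the investor aims farther from $1/2$ than the frictionless target, unless $\bar Y=1/2$. That is the direction in which the weight is less volatile.

### 5.2. Equivalent Safe Rate

**Proposition 6.** *Under the assumptions of Theorem 4, $c=\hat c\,(1+a_2\varepsilon^2+O(\varepsilon^4))$, where*

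$$a_2=4\eta^2E\big[\chi(Z)^2+2Z\chi(Z)\chi'(Z)\big]-\Big(2\eta^2+\frac4{3b}\Big)E[Z^4]-\frac\gamma bE[w'(Z)^2].\tag{11}$$

For $G(u)=\lambda u^2$, one has $w(z)=z$, $\varepsilon^2=\sigma b^2\sqrt{2\lambda/\gamma}$ and $\chi=-1/2$, and $Z$ is normal with variance $1/2$. Hence

$$a_2=-\frac{\eta^2}2-\frac{1+\gamma}b\ne0.$$

The order $\hat c^{\,2}$ of the uniform bound on $c-\hat c$ is therefore exact, for every $\bar Y$ and $\gamma$.

### 5.3. Power Impact

**Corollary 7.** *Let $G(u)=\lambda|u|^{1+\alpha}$ with $0<\alpha<\infty$. Then $w$ depends only on $\alpha$, and*

$$\hat c=c_\alpha\big(\gamma(\sigma^2/2)^3b^4\big)^{\frac{\alpha+1}{\alpha+3}}\lambda^{\frac2{\alpha+3}}.$$

*Here $c_\alpha$ depends only on $\alpha$, and for $\alpha\le1$ it is the constant of Guasoni and Weber (2020). As $\lambda\downarrow0$, for each fixed $n$ and locally uniformly in $z$,*

$$c=\hat c\sum_{k<n}a_{2k}\Big(\frac{2\hat c}{\gamma\sigma^2}\Big)^k+O\big(\lambda^{\frac{2n+2}{\alpha+3}}\big),$$

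$$\frac{2\varepsilon}{\sigma^2b^2}\,\hat u(\bar Y+\varepsilon\phi_n(z))=-V'(z)+O\big(\varepsilon^{n\min(1,1/\alpha)}\big).$$

*The truncation in Theorem 4(iii) gives $c$ up to $O(\exp(-K\lambda^{-1/(\alpha+1)}))$, for some $K>0$ independent of $\lambda$.*

With $n=1$, Theorem 4 and Corollary 7 recover parts (i)–(iii) of Theorem 5 in Guasoni and Weber (2020), now with rates. Their part (iv), the diffusion limit, follows from the convergence of the policy and is not sharpened here.

### 5.4. Speed Limits and Divergence

**Proposition 8.** *Let $\gamma=1$ and $\bar Y=1/2$. Let $G(u)=0$ for $|u|\le\bar u$ and $G(u)=\infty$ otherwise. Then $\varepsilon=\sigma^2/(16\sqrt2\,\bar u)$, the coefficients $a_k$ do not depend on $\bar u$, and*

$$\limsup_{k\to\infty}\frac{|a_k|^{1/k}}k>0.$$

Thus the growth allowed by Theorem 4(i) with $\nu=1$ does occur. Whether the exponent $1/\nu$ is optimal for power impact remains open.

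## 6. Heuristics

This section is not used in the proofs. An expansion $r=w+\varepsilon r_1+\varepsilon^2r_2+\cdots$ in (8) would call for ever higher derivatives of $h$. These fail to exist at zero for most powers, and at the trading boundaries when there is a spread. Expanding $\phi$ instead keeps the argument of $h$ fixed, so $h$ is never expanded.

Uniformity comes from the identity $L\psi=m^{-1}(mw'\psi)'$. It makes $L$ a Stein operator for the density $m$, which is log-concave because $H$ is convex. The inverse of $L$ then obeys bounds that are the same for all costs.

The tails of $m$ decay at least like $\exp(-|z|^\nu/C)$. Each order of the expansion brings one more power of $z$, and the $k$-th moment of $m$ is at most of size $k^{k/\nu}$, up to a geometric factor. This accounts for the growth of the coefficients. The endpoints $y=0,1$ lie at a distance of order $1/\varepsilon$ in $z$, which accounts for the exponential error.

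## Appendix A

Below, $C$ denotes positive constants that depend only on $\bar Y$ and $\gamma$ and may change from line to line. Write $\langle z\rangle=1+|z|$. Derivatives of locally Lipschitz functions are understood almost everywhere.

### A.1. Proof of Theorem 2

*Existence.* For $c\ge0$,

$$F(y,\pm p_0,c)\le\tfrac98\gamma\sigma^2-\tfrac12H(p_0)<0.$$

In $F$, replace $p$ by its projection on $[-p_0,p_0]$. Solve (6) on $I_j=[1/j,1-1/j]$, $j\ge3$, with $p(1/j)=0$. Recall that $F(y,0,c)=\frac{\gamma\sigma^2}2(y-\bar Y)^2-c$. By comparison with zero, the solution is nonnegative if $c=0$, and nonpositive if $c=\gamma\sigma^2/2$. Hence, for some $c_j\in[0,\gamma\sigma^2/2]$, the solution $p_j$ vanishes at both ends of $I_j$.

The function $p_j$ cannot reach $p_0$, and it could not return from $-p_0$. So $|p_j|<p_0$, and $p_j$ solves (6) itself. Comparison with zero, started from each end of $I_j$, shows that $(y-\bar Y)p_j(y)\le0$ whenever $F(y,0,c_j)>0$. By the Arzelà–Ascoli theorem, a subsequence of $(c_j,p_j)$ converges locally uniformly to a regular solution $(c,p)$ with $|p|\le p_0$.

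Moreover, $c<\gamma\sigma^2\bar d^{\,2}/2$. Otherwise, for $|y-\bar Y|\le\bar d/8$, we would have $F\le-3\gamma\sigma^2\bar d^{\,2}/32$ and thus $p'\le-3\gamma\bar d^{\,2}$. Then $p$ would fall by more than $2p_0$ on that interval.

*Admissibility.* The functions $\hat u$ and $G(\hat u)$ are bounded. Under $\hat u$, the process $\xi=\log(Y/(1-Y))$ must solve

$$d\xi=\Big(\mu-\frac{\sigma^2}2+\frac{\hat u(Y)+YG(\hat u(Y))}{Y(1-Y)}\Big)dt+\sigma\,dW.$$

An equation with additive noise and bounded Borel drift has a unique strong solution (Zvonkin, 1974). By localization, this one has a unique strong solution up to explosion.

By the bound on $c$, we have $\hat u\ge0$ near $y=0$. Near $y=1$, we have $\hat u\le0$ and $G(\hat u)\le p\hat u\le|\hat u|/2$. The last term of the drift therefore points inward for large $|\xi|$. There is no explosion, and $Y$ stays in $(0,1)$.

*Optimality.* Set $q=p/(1+yp)$, $Q'=q$, and $\pi=y+y(1-y)q$. The functions $Q$ and $\pi$ are bounded. Since $q'+q^2=p'/(1+yp)^2$, Itô's formula gives

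$$d\big(\log X+Q(Y)\big)=\Big(\Gamma-\frac{1-\gamma}2\sigma^2\pi^2\Big)dt+\sigma\pi\,dW,$$

$$\Gamma=\frac{\mu^2}{2\gamma\sigma^2}-\frac{\gamma\sigma^2}2(\pi-\bar Y)^2+\frac{\sigma^2Y^2(1-Y)^2p'}{2(1+Yp)^2}+\frac{pu-G(u)}{1+Yp}.$$

Where (6) holds,

$$\Gamma=\frac{\mu^2}{2\gamma\sigma^2}-c-\frac{H(p)+G(u)-pu}{1+Yp}.$$

For $\gamma\ne1$, let $\mathcal M$ be the stochastic exponential of $(1-\gamma)\sigma\int\pi\,dW$. It is a martingale, and

$$X_T^{1-\gamma}=X_0^{1-\gamma}\exp\Big((1-\gamma)\Big[Q(Y_0)-Q(Y_T)+\int_0^T\Gamma\,dt\Big]\Big)\mathcal M_T.$$

Thus a constant upper bound on $\Gamma$ bounds the equivalent safe rate, and a constant value of $\Gamma$ equals it. For $\gamma=1$, the same follows by taking expectations in Itô's formula. In particular, $\mathrm{ESR}_\gamma(\hat u)=\mu^2/(2\gamma\sigma^2)-c$.

For an arbitrary admissible $u$, use instead $p_j$, extended by zero outside $I_j$. The corresponding $Q$ is $C^1$ and piecewise $C^2$ on $\mathbb R$, so Itô's formula applies even if $Y$ touches $0$ or $1$. For large $j$ in the subsequence, $\frac{\gamma\sigma^2}2(y-\bar Y)^2\ge c_j$ on $[0,1]\setminus I_j$. Hence $\Gamma\le\mu^2/(2\gamma\sigma^2)-c_j$ throughout. Letting $j\to\infty$ completes the proof. ∎

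### A.2. Proof of Theorem 4

We first construct the shape function. Lemmas 9 and 10 give estimates that hold for all costs, and Lemma 11 applies them to the formal series. Lemma 12 turns the series into an approximate solution, which Lemma 13 compares with the exact one.

*Proof of Lemma 3, except (7).* Put $g(v)=2H(\kappa v)/(\gamma\sigma^2)$ and $t=\varepsilon^2$. For $v(x)=\varepsilon^3w(x/\varepsilon)$, equation (1) reads

$$v'=t-x^2+g(v),\qquad v(0)=0.$$

For $t\ge0$, let $v_t$ be the maximal solution on $x\ge0$. It satisfies $v_t''=g'(v_t)v_t'-2x$. Choose $\bar v,\theta>0$ with $g'\ge\theta$ on $[\bar v,\infty)$, and set $j(x)=2x/\theta+2/\theta^2$.

Call $t$ *low* if $v_t'<0$ somewhere. Call $t$ *high* if there is $x_0$ such that $v_t'>0$ on $[0,x_0]$, $v_t(x_0)>\bar v$ and $v_t'(x_0)>j(x_0)$. Both conditions are open in $t$. They are incompatible, because $(v_t'-j)'\ge\theta(v_t'-j)$ beyond $x_0$.

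The value $t=0$ is low, since $v_0\le0$ and $v_0\not\equiv0$. All large $t$ are high, since $v_t'\ge t-1$ on $[0,1]$ as long as the solution exists. So some $t>0$ is neither low nor high.

For this $t$, the function $v_t'\exp(-\int_0^xg'(v_t))$ is nonnegative and strictly decreasing. Hence $v_t'>0$. As $t$ is not high, $v_t'\le j$ wherever $v_t>\bar v$. The solution is therefore global, with at most quadratic growth, and its odd extension is the required function.

Suppose that $t_1<t_2$ both give nondecreasing solutions of polynomial growth. Both solutions tend to infinity, because $g(v_{t_i})\ge x^2-t_i$. Their difference $\Delta=v_{t_2}-v_{t_1}$ is positive for $x>0$ and eventually satisfies $\Delta'\ge\theta\Delta$. It then grows exponentially, a contradiction. ∎

Write $D=w'$. The function $V$ is even and convex, with $V(0)=0$. For $z,t\ge0$, define

$$U_z(t)=V(z+t)-V(z),\qquad\tau(z)=\int_0^\infty e^{-U_z(t)}dt.$$

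**Lemma 9.** *For $z\ge0$,*

$$m(z)D(z)=\int_z^\infty2s\,m(s)\,ds,\qquad U_z(t)\ge\frac{t-2}2,\tag{12}$$

$$D+|D'|\le C\langle z\rangle,\qquad w+h(w)\le C\langle z\rangle^2,\qquad\langle z\rangle\tau\le CD.\tag{13}$$

*For $z\ge2$,*

$$V'(z)\ge\frac{h(w(z))}{w(z)}\ge\frac{z^{\nu-1}}C.\tag{14}$$

*Proof.* Differentiating (1) gives $D'=V'D-2z$, that is, $(mD)'=-2zm$. Hence $mD$ decreases to a nonnegative limit. Since $w\to\infty$, the derivative $V'$ is eventually bounded below by a positive number. A positive limit of $mD$ would then make $w$ grow exponentially. This proves the identity in (12).

At $z=0$, that identity gives $\int_0^\infty2s\,m\,ds=1$. As $m$ is nonincreasing on $[0,\infty)$, it follows that $4m(2)\le1$. By convexity, $V'\ge\log2>1/2$ on $[2,\infty)$, which yields the bound on $U_z$. Consequently $\tau\le C$, and

$$2z\tau\le D(z)=\int_0^\infty2(z+t)e^{-U_z(t)}dt\le C\langle z\rangle.$$

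Also $D\ge1-z^2\ge3/4$ on $[0,1/2]$, so $\langle z\rangle\tau\le CD$ everywhere. Convexity and integration by parts give

$$0\le V'(z)D(z)\le\int_0^\infty2(z+t)U_z'(t)e^{-U_z(t)}dt=2z+2\tau.$$

This bounds $D'$. The bounds on $w$ and $h(w)=D+z^2-1$ follow.

Finally, $H(tp)\ge t^{1+1/\alpha}H(p)$ for $t\ge1$. For finite $\alpha$, substitute $t^{1/\alpha}u$ for $u$ in the definition of $H$ and use (5). For $\alpha=\infty$, use convexity. Since $h(w(2))\ge3$, we obtain for $z\ge2$

$$\frac{h(w(z))}{w(z)}\ge\frac{h(w(z))^{1/(\alpha+1)}}{w(2)}\ge\frac{(z^2-1)^{1/(\alpha+1)}}{C}.$$

Together with $h'(v)\ge h(v)/v$, this proves (14). ∎

*Proof of (7).* We have $w(1/2)\ge1/3$, because $D\ge1-z^2$. Also $h(w(1/2))\le C$. Young's inequality $pu\le G(u)+H(p)$ at $p=\kappa\varepsilon^3w(1/2)$ gives $\varepsilon^3u\le C(G(u)+\sigma^2\varepsilon^2)$, which implies (7). ∎

For a constant $M\ge2$, define the weights

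$$\omega_0=1,\qquad\omega_k(z)=\max(Mk^{1/\nu},|z|)^k\quad(k\ge1).$$

On $[0,\infty)$, the ratio $\omega_k'/\omega_k$ vanishes for $z<Mk^{1/\nu}$, and equals $k/z\le z^{\nu-1}/M$ beyond that point. By (14), we can fix $M\le C$ so that

$$0\le\omega_k'\le\tfrac14V'\omega_k\ \text{ on }[0,\infty),\qquad\omega_j\omega_k\le\omega_{j+k},\qquad\langle z\rangle\omega_k\le2\omega_{k+1}.\tag{15}$$

**Lemma 10.** *Let $\omega=\omega_k$, and let $f$ be locally Lipschitz with $|f|+\langle z\rangle|f'|\le\langle z\rangle^2\omega$. The equation $L\psi+\bar f=f$ has a unique solution with $\bar f\in\mathbb R$ and $\psi$ of polynomial growth, given by the formulas in (10). Its derivative $\psi'$ is locally Lipschitz. With $C$ independent of $k$,*

$$|\bar f|\le C\omega(0),\qquad\frac{|\psi|}{\langle z\rangle}+|\psi'|+\frac{D|\psi''|}{\langle z\rangle}\le C\omega.$$

*Proof.* The equation reads $(mD\psi)'=m(f-\bar f)$. Since $mD$ decays exponentially at both ends, this gives the formulas and uniqueness. The regularity follows from $\psi'=(f-\bar f+2z\psi)/D$. By reflection, it suffices to prove the bounds for $z\ge0$.

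We first show that, for $i=0,1$,

$$\int_z^\infty(s-z)^i\langle s\rangle^2\omega(s)m(s)\,ds\le C\,\tau(z)^{i+1}\langle z\rangle^2\omega(z)m(z).\tag{16}$$

By (12) and (15), $\langle z+t\rangle^2\omega(z+t)\le C\langle z\rangle^2\omega(z)e^{U_z(t)/2}$. Convexity gives $U_z(t)/2\ge U_z(t/2)$. So the left side of (16) is at most

$$C\langle z\rangle^2\omega(z)m(z)\int_0^\infty t^ie^{-U_z(t)}dt.$$

For $i=0$, the integral equals $\tau$. For $i=1$, it equals $\int_0^\infty\!\int_0^\infty e^{-U_z(t+t')}dt\,dt'$, which is at most $\tau^2$ because $U_z$ is superadditive. This proves (16).

Since $\int_{\mathbb R}m=2\tau(0)$, the case $z=0$, $i=0$ gives $|\bar f|\le C\omega(0)$. Then (10), (16) and (13) give

$$|\psi|\le C\tau\langle z\rangle^2\omega/D\le C\langle z\rangle\omega.$$

Differentiating the equation yields $D\psi''+(D'-2z)\psi'=f'+2\psi$, or equivalently

$$(mD^2\psi')'=mD(f'+2\psi).$$

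The function $mD^2\psi'=mD(f-\bar f+2z\psi)$ vanishes at infinity. Integrating, and using (12), Fubini's theorem, (16) and (13) in turn, we obtain

$$\begin{aligned}mD^2|\psi'|&\le C\int_z^\infty\langle s\rangle\omega(s)\int_s^\infty t\,m(t)\,dt\,ds\\&\le C\int_z^\infty(t-z)\langle t\rangle^2\omega(t)m(t)\,dt\le C\tau^2\langle z\rangle^2\omega m\le CD^2\omega m.\end{aligned}$$

Thus $|\psi'|\le C\omega$. The differentiated equation and (13) then bound $D\psi''$. ∎

With $\psi=\phi-z$, the expression in (9) is $\mathcal E=\mathcal N-L\psi-(a-1)$, where

$$\mathcal N=\frac{D\psi'^2+(A-1)D}{1+\psi'}+\psi^2-a(N^2-1)-(N-1)(D+z^2-1)-2\phi\Theta+\Theta^2.\tag{17}$$

The function $f_k$ in (10) is the coefficient of $\delta^k$ in $\mathcal N$. It depends only on the $\psi_j$ and $a_j$ with $j<k$.

**Lemma 11.** *The recursion (10) is well defined. There is $\rho\in(0,\bar d)$, depending only on $\bar Y$ and $\gamma$, such that*

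$$\sum_{k\ge1}\rho^k\Big(\frac{|a_k|}{\omega_k(0)}+\sup_z\frac{|\psi_k|/\langle z\rangle+|\psi_k'|}{\omega_k}\Big)\le\frac1{10}.\tag{18}$$

*Moreover, $a_k=0$ for odd $k$, and $\psi_k(-z)=(-1)^{k+1}\psi_k(z)$.*

*Proof.* Let $0<\rho\le1$. For a formal series $g=\sum_kg_k(z)\delta^k$ with locally Lipschitz coefficients, define

$$\|g\|_j=\sum_k\rho^k\operatorname*{ess\,sup}_z\frac{|g_k|+\langle z\rangle|g_k'|}{\langle z\rangle^j\omega_k},\qquad\|g\|_*=\sum_k\rho^k\operatorname*{ess\,sup}_z\frac{|g_k|+D|g_k'|/\langle z\rangle}{\omega_k}.$$

The product rule, (13) and (15) give, with constants independent of $\rho$,

$$\|fg\|_{i+j}\le\|f\|_i\|g\|_j,\qquad\|fg\|_*\le\|f\|_*\|g\|_*,\qquad\|Dg\|_2\le C\|g\|_*,$$

$$\|\delta g\|_j\le2\rho\|g\|_{j+1},\qquad\|g\|_{j+1}\le\|g\|_j,\qquad\|z\|_1+\|w\|_2+\|D+z^2-1\|_2\le C.$$

Suppose that

$$\|\psi\|_1+\|\psi'\|_*+\|a-1\|_0\le\zeta\le\tfrac1{10}.\tag{19}$$

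Then $\|\phi\|_1\le C$ and $\|\delta\phi\|_0\le C\rho$. Since $A-1$ is a polynomial in $\delta\phi$ without constant term,

$$\|A-1\|_0+\|N-1\|_0+\|\Theta\|_1\le C\rho.$$

The geometric series gives $\|(1+\psi')^{-1}\|_*\le2$. Estimating (17) term by term, we get $\|\mathcal N\|_2\le C(\zeta^2+\rho)$.

Assume now that the series truncated at order $n-1$ satisfy (19), as they do for $n=1$. These truncations determine $f_1,\dots,f_n$. Apply Lemma 10 to each $f_k$ and sum. For the series truncated at order $n$, the left side of (19) is then at most $C_1(\zeta^2+\rho)$, where $C_1$ depends only on $\bar Y$ and $\gamma$.

Choose $\zeta=\min(1/10,\bar d,1/(2C_1))$ and $\rho=\zeta^2$. The induction closes, and (18) follows.

Since $w$ is odd, the pair $-\phi(-z,-\delta)$, $a(-\delta)$ also solves (9). Uniqueness in Lemma 10 gives the parity statements. ∎

From now on, $\varepsilon$ is below a sufficiently small threshold that depends only on $\bar Y$ and $\gamma$. Call a quantity *negligible* if its absolute value is at most $C\exp(-\varepsilon^{-\nu}/C)$. Since $\nu\ge1$, it stays negligible when multiplied by a fixed power of $1/\varepsilon$. Set

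$$R=\frac\rho{4\varepsilon},\qquad n_*=\lfloor(R/M)^\nu\rfloor,\qquad\tilde\phi=\phi_{n_*+1},\qquad\tilde a=\sum_{k\le n_*}a_k\varepsilon^k.$$

**Lemma 12.** *We have $|\tilde a-1|\le1/10$. On $[-R,R]$,*

$$|\tilde\phi-z|\le\langle z\rangle/10,\qquad|\tilde\phi'-1|\le1/10.$$

*The function $\tilde r=w\circ\tilde\phi^{-1}$ is defined on $J=[-R/2,R/2]$. There it satisfies (8) with $a=\tilde a$, up to a uniformly negligible term $\mathcal E$ added to the right side.*

*Proof.* For $|z|\le R$ and $k\le n_*$, we have $\omega_k(z)\le R^k$. Truncate both series at order $n_*$, and let $\delta$ be complex with $|\delta|\le\rho/R=4\varepsilon$. By (18), the three stated inequalities hold for all such $\delta$.

For each fixed $z$, the expression $\mathcal E$ in (9) is therefore holomorphic on this disc. By (13), it is bounded by $CR^2$. It vanishes at $\delta=0$ to order at least $n_*+1$. By the Schwarz lemma, its value at $\delta=\varepsilon$ is at most $CR^24^{-n_*}$ in modulus, which is negligible.

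The range of $\tilde\phi$ contains $J$. At $x=\tilde\phi(z)$, we have $\tilde r'=D/\tilde\phi'$ and $h(\tilde r)=D+z^2-1$. So $\mathcal E$ is exactly the residual in (8). ∎

**Lemma 13.** *Let $(a,r)$ be a regular solution, rescaled as in (8). Then $a-\tilde a$ and $\sup_{|x|\le R/4}|r-\tilde r|$ are negligible. The function $r$ changes sign at a single point $x_1$, which satisfies $x_1^2\le a$, and $x_1-\tilde\phi(0)$ is negligible.*

*Proof. Sign changes.* The increasing function $\tilde r$ vanishes at $x_*=\tilde\phi(0)$, and $|x_*|\le1/10$.

Suppose that $a\le2$. Regularity gives $xr(x)\ge0$ for $x^2>a$. At a zero of $r$ with $x^2<a$, equation (8) gives $r'>0$. So there is $x_1$ with $x_1^2\le a$ such that $r\le0$ to its left and $r\ge0$ to its right. This point is unique, since (8) prevents $r$ from vanishing on an interval.

*A linear equation.* On $J$,

$$1/C\le A\le C,\qquad|x|\le C\varepsilon^{-1},\qquad|r|\le C\varepsilon^{-3},\qquad|\tilde r|+h(\tilde r)\le C\varepsilon^{-2}.$$

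In this proof, put $N=1-\kappa\varepsilon^3yr\in[1/2,3/2]$. Let $\Sigma$ be the secant slope of $h$ between $r$ and $\tilde r$, with $\Sigma=h'(\tilde r)$ where they agree. Subtracting the two equations shows that $\Delta=r-\tilde r$ satisfies

$$\Delta'=B\Delta+f,\qquad B=\frac{N\Sigma+O(\varepsilon)}A,\qquad f=\frac{N^2(a-\tilde a)-\mathcal E}A.\tag{20}$$

The term $O(\varepsilon)$ collects three contributions. The slope in $r$ of the first term in (8), taken with $\tilde a$, is $O(\varepsilon^3)$. The prefactor of $h$ contributes $-\kappa\varepsilon^3y\,h(\tilde r)=O(\varepsilon)$. The slope of the last term is $O(\varepsilon^2|x|+\varepsilon^4|r+\tilde r|)=O(\varepsilon)$.

Suppose that $r,\tilde r\ge0$ on $[x_0,R/2]$, where $|x_0|\le2$. Then $\Sigma\ge0$ there. For $x\ge3$, we have $\tilde\phi^{-1}(x)\ge\max(2,x/2)$. Convexity and (14) then give $\Sigma\ge h(\tilde r)/\tilde r\ge x^{\nu-1}/C$. Hence

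$$\int_x^sB\ge-C\quad(x_0\le x\le s\le R/2),\qquad\int_x^{R/2}B\ge\frac{\varepsilon^{-\nu}}C-C\quad(x_0\le x\le R/4).\tag{21}$$

If instead $r,\tilde r\le0$ on $[-R/2,x_0]$, the same reasoning applies to $-\Delta(-x)$. This function solves (20) with coefficients $-B(-x)$ and $f(-x)$. We refer to this substitution as reflection.

*The constants.* We may assume that $|a-\tilde a|>8\sup_J|\mathcal E|$, since otherwise the difference is negligible. Then $f$ has the sign of $a-\tilde a$, and $|f|\ge|a-\tilde a|/C$. There are two cases.

- If $a>\tilde a$, take $x_0=x_*$. Up to reflection, $r(x_0)\ge0$. By (20), $\Delta\ge0$ on $[x_0,R/2]$, so $r\ge\tilde r\ge0$ there.
- If $a<\tilde a$, then $a\le2$, and we take $x_0=x_1$. Up to reflection, $\tilde r(x_0)\ge0$. By (20), $\Delta\le0$ on $[x_0,R/2]$, so $\tilde r\ge r\ge0$ there.

In both cases (21) holds, and $\Delta(x_0)$ and $f$ do not have opposite signs. Variation of constants gives

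$$C\varepsilon^{-3}\ge|\Delta(R/2)|\ge\int_2^3|f(s)|\exp\Big(\int_s^{R/2}B\Big)ds\ge\frac{|a-\tilde a|}C\exp\big(\varepsilon^{-\nu}/C\big).$$

Thus $a-\tilde a$ is negligible, and so is $f$. In particular, $a\le2$ and $x_1$ is defined.

*The functions.* For $\max(x_1,x_*)\le x\le R/4$,

$$\Delta(x)=\Delta(R/2)\exp\Big(-\int_x^{R/2}B\Big)-\int_x^{R/2}f(s)\exp\Big(-\int_x^sB\Big)ds.$$

By (21), this is negligible. By reflection, $\Delta$ is also negligible on $[-R/4,\min(x_1,x_*)]$.

In particular, $\tilde r(x_1)$ and $r(x_*)$ are negligible. Since $|w(z)|\ge\frac23\min(|z|,1)$, so is $x_1-x_*$.

It remains to consider points between $x_1$ and $x_*$. There $|\tilde r|\le|\tilde r(x_1)|$ by monotonicity. Also, $r$ has the sign of $x_*-x_1$, and $r'\ge-C\varepsilon^{-2}$ by (8). Hence

$$|r|\le|r(x_*)|+C\varepsilon^{-2}|x_1-x_*|,$$

which is negligible. ∎

*Proof of Theorem 4.* By (13) and (14), $h(v)\ge v/C$ for $v\ge C$. Hence $H(p_0)\ge\gamma\sigma^2/(C\varepsilon)$, and Theorem 2 applies for small $\varepsilon$. Lemma 11 gives the statements on the coefficients.

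The inequality $e^{-x}\le(s/x)^s$, with $s=n/\nu$, shows that a negligible quantity is at most $(Cn^{1/\nu}\varepsilon)^n$ for every $n\ge1$.

Put $t_k(z)=\omega_k(z)(\varepsilon/\rho)^k$. For $1\le k<n_*$ and $|z|\le R$, we have $\omega_{k+1}/\omega_k\le(1+1/k)^kR\le3R$. So $t_{k+1}\le\frac34t_k$. By (18), for $1\le n\le n_*$,

$$\Big|\tilde a-\sum_{k<n}a_k\varepsilon^k\Big|\le4t_n(0),\qquad|\tilde\phi(z)-\phi_n(z)|\le4\langle z\rangle t_n(z).\tag{22}$$

Since $t_n(z)\le(C\varepsilon(n^{1/\nu}+|z|))^n$, Lemma 13 proves (i) for $n\le n_*$.

If $n>n_*$, then $K:=4Mn^{1/\nu}\varepsilon/\rho>1$. Each term $|a_k|\varepsilon^k$ with $k<n$ is at most $K^n$, and $0\le a\le2$. The error in (i) is thus at most $(n+2)K^n\le(3K)^n$.

For large $C$, the condition in (ii) implies $n\le n_*$ and $|z|\le R/8$. By (18), both $\phi_n(z)$ and $\tilde\phi(z)$ lie within $\langle z\rangle/10$ of $z$, and hence in $[-R/4,R/4]$. Between these two points, $\tilde r'\le C\langle z\rangle$. Since $w(z)=\tilde r(\tilde\phi(z))$,

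$$|r(\phi_n(z))-w(z)|\le\sup_{|x|\le R/4}|r-\tilde r|+C\langle z\rangle\,|\phi_n(z)-\tilde\phi(z)|.$$

Lemma 13 and (22) prove (ii). Part (iii) follows by substitution in (i) and (ii). ∎

### A.3. Proofs of Remaining Results

*Proof of Propositions 5 and 6.* We have

$$A=1+2\eta\,\delta\phi+(\eta^2-2/b)\delta^2\phi^2+O(\delta^3),\qquad\Theta=(\gamma/b)\delta^2w+O(\delta^3),\qquad N=1+O(\delta^3).$$

By (17), $f_1=2\eta zD$. Therefore $\psi_1=2\eta\chi$ and $L\chi=zD$.

By (12) and Fubini's theorem,

$$\chi(0)=-\int_0^\infty s^3m\,ds=-\frac{E|Z|^3}{2E|Z|}.$$

Since $\psi_2(0)=0$, Lemma 13 and (22) with $n=3$ give $x_1=\varepsilon\psi_1(0)+O(\varepsilon^3)$. This proves Proposition 5.

The next coefficient of (17) is

$$f_2=4\eta^2\big(D\chi'^2-zD\chi'+D\chi+\chi^2\big)+(\eta^2-2/b)z^2D-2(\gamma/b)zw.$$

The equation for $\chi$ gives $D\chi'^2-zD\chi'=2z\chi\chi'$. Also, $E[Lg(Z)]=0$ for $g=z\chi$, $g=z^3$ and $g=w$. These three identities read

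$$E[D\chi]=-E[Z^2D],\qquad3E[Z^2D]=2E[Z^4],\qquad E[D^2]=2E[Zw].$$

Substituting them in $a_2=E[f_2(Z)]$ gives (11). Theorem 4(i) with $n=4$ completes the proof. ∎

*Proof of Corollary 7.* Put $k_\alpha=\alpha(\alpha+1)^{-1-1/\alpha}$, so that $H(p)=k_\alpha\lambda^{-1/\alpha}|p|^{1+1/\alpha}$. Then

$$h(v)=k_\alpha\,c_\alpha^{\frac{\alpha+3}{2\alpha}}|v|^{1+1/\alpha},\qquad\text{where}\quad c_\alpha^{\frac{\alpha+3}{2\alpha}}:=\frac2{\gamma\sigma^2}\,\kappa^{1+1/\alpha}\lambda^{-1/\alpha}\varepsilon^{\frac{\alpha+3}\alpha}.$$

By Lemma 3, exactly one value of $c_\alpha$ allows an odd, nondecreasing solution of (1) with polynomial growth. So $c_\alpha$ and $w$ depend only on $\alpha$. Solving for $\varepsilon$ gives the formula for $\hat c$.

The function $s_\alpha(z)=-c_\alpha^{3/2}w(z/\sqrt{c_\alpha})$ solves

$$s_\alpha'=z^2-c_\alpha-k_\alpha|s_\alpha|^{1+1/\alpha}.$$

By (13), $k_\alpha|s_\alpha|^{1+1/\alpha}\sim z^2$ as $|z|\to\infty$. These are conditions (15)–(16) of Guasoni and Weber (2020), which determine their constant uniquely for $\alpha\le1$.

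The expansions now follow from Theorem 4. Indeed, $\hat u=-\frac{\sigma^2b^2}{2\varepsilon}h'(r)$, the function $h'$ is locally Hölder with exponent $\min(1,1/\alpha)$, and $\varepsilon^{-\nu}$ is proportional to $\lambda^{-1/(\alpha+1)}$. ∎

*Proof of Proposition 8.* Here $H(p)=\bar u|p|$. The function $w(z)=z+z|z|/\sqrt2$ solves (1) with $h(v)=\sqrt2|v|$. By Lemma 3, this identifies $\varepsilon$ and shows that the $a_k$ do not depend on $\bar u$.

Set

$$\xi=\log\frac y{1-y},\qquad s(\xi)=\xi+\sinh\xi,\qquad g=\frac1{1+\cosh\xi},\qquad\theta=\frac{4\bar u}{\sigma^2}=\frac1{4\sqrt2\,\varepsilon}.$$

For the bounded function $f(\xi)=y(1-y)p/(1+yp)$, equation (6) becomes

$$f'+\theta s'|f|=\tfrac14\Psi,\qquad\Psi(\xi):=\tanh^2(\xi/2)-4\varepsilon^2a=1-2g-4\varepsilon^2a.$$

By Lemma 13, $f$ passes from nonnegative to nonpositive values at a point $\xi_1$ with $\Psi(\xi_1)\le0$. Integrate the equation on each side of $\xi_1$, and use that $\Psi$ is even and $s$ is odd. This gives

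$$\int_{\xi_1}^\infty\Psi e^{-\theta s}d\xi=\int_{-\xi_1}^\infty\Psi e^{-\theta s}d\xi=0.$$

Since $\Psi<0$ on $(-|\xi_1|,|\xi_1|)$, it follows that $\xi_1=0$.

Regard $g=d\xi/ds$ as a function of $s$. It is bounded on $[0,\infty)$ and analytic near zero, and

$$\int_0^\infty(g-2g^2)e^{-\theta s}ds=4\varepsilon^2a\int_0^\infty g\,e^{-\theta s}ds.\tag{23}$$

Suppose that $|a_k|^{1/k}/k\to0$. Then

$$K(s)=\sum_{k\ge0}\frac{4a_k}{(4\sqrt2)^{k+2}}\,\frac{s^{k+1}}{(k+1)!}$$

is entire. Expand (23) as $\theta\to\infty$, using Watson's lemma and Theorem 4(i). Comparing coefficients shows that, near $s=0$,

$$g(s)-2g(s)^2=\int_0^sK(s-s')g(s')\,ds'.$$

Both sides continue analytically along the segment $s=i(t+\sin t)$, $0\le t<\pi$. On this segment $\xi=it$, $g=1/(1+\cos t)$ and $g\,|ds|=dt$. The right side is therefore bounded by $\pi\max_{|s|\le\pi}|K(s)|$. The left side tends to $-\infty$ as $t\uparrow\pi$, a contradiction. ∎

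## References

- Balser, W. (2000), *Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations*, Springer.
- Bayraktar, E., Cayé, T. and Ekren, I. (2021), 'Asymptotics for small nonlinear price impact: a PDE approach to the multidimensional case', *Mathematical Finance* **31**(1), 36–108.
- Cayé, T., Herdegen, M. and Muhle-Karbe, J. (2020), 'Trading with small nonlinear price impact', *The Annals of Applied Probability* **30**(2), 706–746.
- Chandra, S. and Papanicolaou, A. (2019), 'Singular perturbation expansion for utility maximization with order-ε quadratic transaction costs', *International Journal of Theoretical and Applied Finance* **22**(7).
- Choi, J. H. (2014), 'Asymptotic analysis for Merton's problem with transaction costs in power utility case', *Stochastics* **86**(5), 803–816.
- Döbler, C. (2015), 'Stein's method of exchangeable pairs for the Beta distribution and generalizations', *Electronic Journal of Probability* **20**.
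- Döbler, C., Gaunt, R. E. and Vollmer, S. J. (2017), 'An iterative technique for bounding derivatives of solutions of Stein equations', *Electronic Journal of Probability* **22**.
- Gerhold, S., Guasoni, P., Muhle-Karbe, J. and Schachermayer, W. (2014), 'Transaction costs, trading volume, and the liquidity premium', *Finance and Stochastics* **18**(1), 1–37.
- Gerhold, S., Muhle-Karbe, J. and Schachermayer, W. (2013), 'The dual optimizer for the growth-optimal portfolio under transaction costs', *Finance and Stochastics* **17**(2), 325–354.
- Gonon, L., Muhle-Karbe, J. and Shi, X. (2021), 'Asset pricing with general transaction costs: theory and numerics', *Mathematical Finance* **31**(2), 595–648.
- Guasoni, P. and Robertson, S. (2012), 'Portfolios and risk premia for the long run', *The Annals of Applied Probability* **22**(1), 239–284.
- Guasoni, P. and Weber, M. (2017), 'Dynamic trading volume', *Mathematical Finance* **27**(2), 313–349.
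- Guasoni, P. and Weber, M. H. (2020), 'Nonlinear price impact and portfolio choice', *Mathematical Finance* **30**(2), 341–376.
- Lighthill, M. J. (1949), 'A technique for rendering approximate solutions to physical problems uniformly valid', *Philosophical Magazine* **40**, 1179–1201.
- Liu, R., Muhle-Karbe, J. and Weber, M. H. (2017), 'Rebalancing with linear and quadratic costs', *SIAM Journal on Control and Optimization* **55**(6), 3533–3563.
- Miao, Y. and Zhang, Q. (2026), 'Optimal investment and consumption strategies with general cost structure under CRRA utility', arXiv:2304.07672, version of June 2026.
- Moreau, L., Muhle-Karbe, J. and Soner, H. M. (2017), 'Trading with small price impact', *Mathematical Finance* **27**(2), 350–400.
- Rej, A., Benichou, R., de Lataillade, J., Zérah, G. and Bouchaud, J.-P. (2015), 'Optimal trading with linear and (small) non-linear costs', arXiv:1511.07359.
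- Saumard, A. (2019), 'Weighted Poincaré inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one', *Bernoulli* **25**(4B).
- Zvonkin, A. K. (1974), 'A transformation of the phase space of a diffusion process that removes the drift', *Mathematics of the USSR-Sbornik* **22**(1), 129–149.
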